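# Efficient estimation of many change-points in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for high-dimensional segmentation usually measure a change-point by its own jump and spacing. We show that its attainable accuracy also depends on the other change-points. We consider $n$ independent Gaussian vectors with identity covariance and dimension $p\gg\log n$, and procedures invariant under rotations and translations. The effective size of a jump $\delta_k$ is $d_k$, where $d_k^2=\delta_k^\top S(S+pI)^{-1}\delta_k$ and $S$ is the scatter matrix of all the segment means. A polynomial-time procedure recovers the number $K$ of change-points when each spacing times $d_k^2$ exceeds a multiple of $K\log^2n$, or of $\mathrm{rank}(S)+\log n$ under an eigenvalue condition. Under slightly stronger conditions, and for $d_k\to0$, it attains the local asymptotic minimax bound at the given signal, including the constant. Estimators confined to the two adjacent segments can be worse by an unbounded factor. When $p/K\to c\in(0,\infty)\setminus\{1\}$, that bound may be unattainable. For Gaussian random segment means, with covariance equal to an unknown bounded matrix divided by the segment length, we obtain the exact small-jump bound in this regime from the Marchenko–Pastur law. The same estimator attains it.

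*Keywords:* Asymptotic efficiency; large $p$; Marchenko–Pastur law; multiple change-points; rotation invariance; shrinkage.

*Mathematics Subject Classification:* 62H12, 62H15, 60B20

## 1. Introduction

A long multivariate record often contains many changes, and their directions are seldom unrelated. A system may move by repeated steps in one direction, or return to a state that it has visited before. In fixed dimension this does not matter to first order, because each jump is estimated accurately from its two adjacent segments. In high dimension the error in the estimated direction of a jump can dominate the error in its location, and the other segments may help to reduce it.

We study the mean-change model

$$X_i=\mu_k+\varepsilon_i,\qquad \tau_{k-1}\le i<\tau_k,\quad k=1,\dots,K+1,\tag{1}$$

where $\tau_0=1$, $\tau_{K+1}=n+1$ and the $\varepsilon_i$ are independent $N_p(0,I)$. A known nonsingular covariance matrix can be reduced to this case. Write

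$$n_k=\tau_k-\tau_{k-1},\qquad \lambda_k=\frac{n_kn_{k+1}}{n_k+n_{k+1}},\qquad \delta_k=\mu_{k+1}-\mu_k\ne0,\qquad L=\log n.$$

Limits are taken as $n\to\infty$. All parameters, including $K$ and the index $k$, may depend on $n$.

Wang, Zou, Wang and Yin [22] analyzed penalized least squares for bounded $K$, allowing sub-Gaussian errors with unknown covariance. In model (1), they recover $K$ when the minimal spacing times the minimal squared jump is of larger order than $\sqrt p\,L$. Their location error is of any order larger than $\sqrt p\,L/\min_k\|\delta_k\|^2$. Minimax detection rates were later found for one change [12] and for multiple changes [15]. For dense jumps the latter rate is

$$\lambda_k\|\delta_k\|^2\asymp\{p\log(n/\lambda_k)\}^{1/2}+\log(n/\lambda_k).\tag{2}$$

See [13] for a recent sparsity-adaptive procedure. For one change, Wang and Shao [20] derived a limit law on the scale $p/(\lambda_1\|\delta_1\|^4)$ when the dimension dominates. These guarantees do not use the relation between the directions of different jumps. Information has been pooled across sequences in [5, 7], and across the visits of a two-state Markov chain, for mean estimation, in [23]. We know of no efficiency bound for pooling across change-points.

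Let $\bar\mu=n^{-1}\sum_kn_k\mu_k$, and define the scatter matrix and the *effective jumps* by

$$S=\sum_{k=1}^{K+1}n_k(\mu_k-\bar\mu)(\mu_k-\bar\mu)^\top,\qquad d_k^2=\delta_k^\top S(S+pI)^{-1}\delta_k.\tag{3}$$

A possibly randomized procedure is called *invariant* if its law given the data is unchanged by $X_i\mapsto OX_i+\mu$, for every orthogonal $O$ and every $\mu\in\mathbb R^p$. Least squares, the estimator of [20] and all methods based on Euclidean distances are invariant. Methods that exploit sparsity are not. For them, our lower bounds hold at the least favorable rotation of the centered signal.

We make three contributions.

1. The quantity $\lambda_kd_k^2$ governs detection. For bounded $K$ and $p\gg L$, a lower bound of order $L^2$ on it is sufficient, and its divergence is necessary for invariant procedures at every signal. We also give sufficient conditions for growing $K$. They can be weaker than (2) by a polynomial factor.
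2. Under slightly stronger conditions and for $d_k\to0$, the optimal invariant location error is exactly that of a univariate change of known size $d_k$. We construct an estimator that attains it.
3. When $K$ is proportional to $p$, the error in estimating $S$ can matter to first order. In a Gaussian random-level model we determine the effective jump that replaces $d_k$, and show that the same estimator is efficient.

The matrix in (3) is of the type introduced by Efron and Morris [6] for estimating several mean vectors. The third result uses the eigenvector overlap formula of Ledoit and Péché [11]; see [19] for the related problem of rotation-invariant matrix denoising.

Section 2 treats detection and Sec. 3 treats estimation. Section 4 gives examples, and Sec. 5 discusses the scope of the results. The proofs are in Appendix A.

## 2. Detection of Multiple Change-Points

### 2.1. Test statistic

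Let $X$ be the $p\times n$ data matrix and $M$ its mean. Choose $\alpha\in(0,1/4]$. We split the data by adding noise, as in [16]. Draw independent standard Gaussian matrices $Z_1,Z_2,Z_3$, and apply to $(X,Z_1,Z_2,Z_3)$ an orthogonal $4\times4$ matrix with first column $(\sqrt{1-3\alpha},\sqrt\alpha,\sqrt\alpha,\sqrt\alpha)^\top$. This gives independent matrices $X^{(0)},\dots,X^{(3)}$ with standard Gaussian noise. The first has mean $\sqrt{1-3\alpha}\,M$ and the others have mean $\sqrt\alpha\,M$.

Bisect $\{1,\dots,n\}$ recursively, as evenly as possible, down to depth $J=\lceil\log_2n\rceil$. Each split defines a unit Haar vector $h$, which has sum zero, is constant on each half and vanishes elsewhere. Put

$$\chi(D)=D+2\sqrt{6DL}+12L.$$

Let the columns of $H_j$ be the Haar vectors of the first $j$ levels. Let the columns of $H_*$ be those with $\|X^{(1)}h\|^2>\chi(p)$. The family $\mathcal V$ consists of $\mathbb R^p$, the column space of $X^{(2)}H_*$, and the leading left singular subspaces of $X^{(2)}H_j$ of every dimension up to its rank, for $1\le j\le J$. Thus we screen directions, whereas [22] screens variables.

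For integers $t$ and $q\ge1$ with $[t-q,t+q-1]\subset[1,n]$, define

$$U_{t,q}=(2q)^{-1/2}\sum_{i=0}^{q-1}\big(X^{(3)}_{t+i}-X^{(3)}_{t-1-i}\big).$$

Call the interval $[t-q+1,t+q-1]$ *significant* if $\|P_VU_{t,q}\|^2>\chi(\dim V)$ for some $V\in\mathcal V$, where $P_V$ is the orthogonal projection onto $V$.

In the manner of [1, 15], select a shortest significant interval, discard all intervals that meet it, and repeat until none is left. Let $\hat K$ be the number of selected intervals and $\tilde\tau_1<\dots<\tilde\tau_{\hat K}$ their centers. The hypothesis $K=0$ is rejected when $\hat K>0$.

### 2.2. Consistency

Let $r$ be the rank of $S$, let $\gamma$ be its smallest nonzero eigenvalue, and put $\bar K=n/\min_kn_k$. We use the following conditions.

(C1) $\alpha^4p/L\to\infty$.

(C2) $\alpha\gamma/(\bar Kp)^{1/2}\to\infty$.

Condition (C2) is optional. Throughout, $\Lambda$ denotes $KL^2$, and it may be taken to be $r+L$ when (C2) holds.

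**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Suppose that (C1) holds and that, for every $k$,*

$$\rho_k:=C_0\min\Big\{\frac{\Lambda}{\alpha^2d_k^2},\ \frac{\sqrt{pL}}{\alpha\|\delta_k\|^2}\Big\}\le\frac{\lambda_k}{3}.$$

*Then $\Pr(\hat K=K;\ |\tilde\tau_k-\tau_k|<\rho_k\text{ for all }k)\to1$. The case $K=0$ is included.*

**Remark 1.** For detection one may fix $\alpha=1/4$. The second term in $\rho_k$ then covers the condition of [22] in model (1), and the first term is the gain from pooling. If $r=1$, then $\sum_k\lambda_kd_k^2\le2\gamma^2/p$, because $\sum_k\lambda_k\delta_k\delta_k^\top\preceq2S$. Hence, for collinear jumps with $\bar K=O(K)$, the condition $\min_k\lambda_kd_k^2\ge CL$ implies (C2) and suffices for any number of change-points.

### 2.3. A lower bound at each signal

Let $M^{(k)}$ be obtained from $M$ by replacing $\mu_k$ and $\mu_{k+1}$ with their pooled mean. It has fewer than $K$ change-points.

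**Theorem 2.** *For every $n$, $p$ and $M$ with $r\le p/2-1$, every invariant test $\phi$ satisfies*

$$E_{M^{(k)}}\phi+E_M(1-\phi)\ge\max\Big\{\tfrac12e^{-\lambda_kd_k^2},\ 1-(\lambda_kd_k^2/2)^{1/2}\Big\}.$$

Under this rank condition, an invariant estimator of $K$ can therefore be consistent at both $M$ and $M^{(k)}$ only if $\lambda_kd_k^2\to\infty$.

## 3. Estimation of Multiple Change-Points

### 3.1. Projection estimator

As in [21], we project the data onto a direction learned from independent observations. Here all the segments are used to learn it.

Fix $k$, compute $\tilde\lambda_k$ from the preliminary estimates, and set $b=\lceil\alpha\tilde\lambda_k\rceil$. If $3b\ge\tilde\lambda_k$, keep $\tilde\tau_k$. Otherwise divide the window $[\tilde\tau_k-3b,\tilde\tau_k+3b)$ into consecutive blocks $B_{-2},\dots,B_2$ of lengths $b,b,2b,b,b$. Let $\bar X_j$ be the average of the columns of $X^{(0)}$ in $B_j$.

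Delete the window from the estimated segments. Let $\tilde\Pi$ be the projection onto the zero-sum vectors of $\mathbb R^n$ that vanish on the window and are constant on what remains of each segment. Let $\tilde u$ be the unit vector of this kind that is supported on the two segments next to the window and is positive on the right one. Put $\tilde Y=X^{(0)}\tilde\Pi$.

The family $\mathcal V_k$ consists of the leading left singular subspaces of $\tilde Y$, up to its rank, and the Krylov spaces

$$\mathrm{span}\{(\tilde Y\tilde Y^\top)^j\tilde Y\tilde u:\ 0\le j<D\},\qquad 1\le D\le\hat K,$$

familiar from partial least squares [9]. With $U=\sqrt{b/2}\,(\bar X_2-\bar X_{-2})$, set

$$\hat V=\arg\max_{V\in\mathcal V_k}\big\{\|P_VU\|-\sqrt{\dim V}\big\},\qquad \hat w=P_{\hat V}U/\|P_{\hat V}U\|.$$

Finally, let $\hat d_k=\hat w^\top(\bar X_1-\bar X_{-1})$ and define

$$\hat\tau_k=\frac{\sum_{t\in B_0}t\,e^{Q(t)}}{\sum_{t\in B_0}e^{Q(t)}},\qquad Q(t)=\hat d_k\sum_{i\in B_0,\ i\ge t}\hat w^\top\Big(X_i^{(0)}-\frac{\bar X_1+\bar X_{-1}}2\Big).$$

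The whole procedure is invariant, runs in polynomial time, and has $\alpha$ as its only tuning parameter.

### 3.2. Limit distribution and efficiency

Let $\mathbb B$ be a two-sided standard Brownian motion. Let $\pi$ be the random density proportional to $\exp\{\mathbb B(v)-|v|/2\}$, and let $\mathcal Z$ be its mean. This is the limit of the Pitman estimator of a univariate change-point [10]. It is known [14, 17] that

$$E\mathcal Z^2=E\int(v-\mathcal Z)^2\pi(v)\,dv=16\zeta(3)\approx19.23.\tag{4}$$

Write $E_t$ for expectation when $\tau_k$ is moved to $\tau_k+t$ and everything else is unchanged.

(C3) $\alpha\to0$ and $\alpha^3\min_l\lambda_ld_l^2/\Lambda\to\infty$.

One may take $\alpha=1/L$, or let $\alpha$ vanish arbitrarily slowly.

**Theorem 3.** *Suppose that $d_k\to0$.*

(i) *Under (C1) and (C3), $\Pr(\hat K=K)\to1$, $\hat d_k/d_k\to1$ in probability, and*

$$d_k^2(\hat\tau_k-\tau_k)\xrightarrow{\mathcal L}\mathcal Z.$$

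(ii) *If $p\to\infty$ and $\lambda_kd_k^2/r\to\infty$, then every invariant estimator $\check\tau$, even one designed with knowledge of the unshifted $M$, satisfies*

$$\liminf_{a\to\infty}\ \liminf_{n\to\infty}\ \max_{|t|\le a/d_k^2}E_t\min\{d_k^4(\check\tau-\tau_k-t)^2,\ a\}\ge16\zeta(3).\tag{5}$$

*Under (C1) and (C3), $\hat\tau_k$ attains equality.*

Part (i) also gives asymptotically exact confidence intervals, from $\hat d_k$ and the quantiles of $\mathcal Z$.

**Remark 2.** If only the two adjacent segments are observed, the effective jump is $\ell_k$, where

$$\frac1{\ell_k^2}=\frac1{\|\delta_k\|^2}+\frac p{\lambda_k\|\delta_k\|^4}.\tag{6}$$

Since $S\succeq\lambda_k\delta_k\delta_k^\top$, we have $\ell_k\le d_k$. Theorems 2 and 3(ii), with $K=1$, apply to every invariant procedure confined to these two segments, such as their least-squares split. When $\lambda_k\ell_k^2\to\infty$, the error scale of such a procedure is thus larger than ours by at least the factor $d_k^2/\ell_k^2$. Section 4 shows that this factor is unbounded.

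### 3.3. Number of change-points proportional to the dimension

Suppose that $K$ and $r$ are of order $p$. Then (C3) fails in the range $\lambda_k\|\delta_k\|^2\asymp p$, where the dimension has a first-order effect. We treat this range under a multivariate form of the random-level model of Barry and Hartigan [2].

(C4) The $\tau_l$ are deterministic. The $\mu_l$ are independent $N_p(\mu_0,\Omega/n_l)$ and independent of the errors, with $\mu_0$ and $\Omega$ unknown and $\|\Omega\|$ bounded. The spectral distribution of $T=I+\Omega$ converges to a law $G$ with mean $g_1>1$, and $p/K\to c\in(0,\infty)\setminus\{1\}$.

For equal spacings the levels are identically distributed. Let $\nu$ be the Marchenko–Pastur law associated with $(c,G)$. Its Stieltjes transform $m(z)=\int(x-z)^{-1}d\nu(x)$ solves

$$m(z)=\int\frac{dG(t)}{t\{1-c-czm(z)\}-z}.$$

The transform has boundary values $m(x)$ for $x>0$, and $\nu$ has no atoms there [18]. Define

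$$\psi(x)=\frac{1-c}x-2c\,\mathrm{Re}\,m(x),\qquad \kappa=\int_{x>0}x\{1-\psi(x)\}^2d\nu(x),\qquad d_k^*=\Big(\frac{p\kappa}{\lambda_k}\Big)^{1/2}.$$

**Theorem 4.** *Suppose that (C1) and (C4) hold, $\alpha\to0$ and $d_k^*\to0$. Let probabilities and expectations include the draw of the levels. Then $\Pr(\hat K=K)\to1$, $\hat d_k/d_k^*\to1$ in probability, and*

$$\frac{p\kappa}{\lambda_k}(\hat\tau_k-\tau_k)\xrightarrow{\mathcal L}\mathcal Z.$$

*Every invariant estimator satisfies (5) with $d_k^*$ in place of $d_k$, and $\hat\tau_k$ attains equality.*

**Remark 3.** Let $g_2$ be the second moment of $G$. Wishart moments and (A.7) below give

$$\int x\,d\nu=g_1,\quad\int x^2d\nu=g_2+cg_1^2,\quad\int x\psi\,d\nu=1,\quad\int x^2\psi\,d\nu=(1+c)g_1.$$

By the Cauchy–Schwarz inequality, $\kappa\ge(g_1-1)^2/g_1>0$. The right-hand side is the limit of $\lambda_k\ell_k^2/p$. Equality requires $\psi=1/g_1$ almost everywhere, which forces $g_2=g_1^2$. Pooling therefore gives a strict gain whenever $G$ is not a point mass.

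**Remark 4.** The factor $K$ in $\Lambda$ cannot be replaced by one that makes $\Lambda=o(K)$ in Theorem 3(i). For $\Omega=I$ we have $\kappa=1/2$. On the other hand, $\lambda_kd_k^2/p$ converges to the integral of $x^2/(1+x)$ against a nondegenerate Marchenko–Pastur law with mean one, which exceeds $1/2$ by Jensen's inequality. So $\lambda_kd_k^2\asymp K$ here, and Theorem 4 shows that the accuracy associated with $d_k$ is unattainable.

## 4. Examples

We assume (C1). Statements about detection use $\alpha=1/4$.

### 4.1. Repeated steps

Let all jumps equal $\delta$ and all segments have length $N$. Then $S=NK(K+1)(K+2)\delta\delta^\top/12$, so

$$\frac1{d_k^2}=\frac1{\|\delta\|^2}+\frac{6}{K(K+1)(K+2)}\cdot\frac p{\lambda_k\|\delta\|^4}.$$

Compared with (6), the contribution of the dimension is divided by 20 when $K=4$, and by a factor of order $K^3$ in general.

### 4.2. Two alternating states

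Let $K$ be odd, and let the mean alternate between two values that differ by $\delta$, on segments of length $N$. Then $S=n\delta\delta^\top/4$. By Remark 1, all the change-points are found when

$$N\|\delta\|^2\ge C\{(pL/K)^{1/2}+L\}.$$

For $K\ge p$ this is the dimension-free condition $N\|\delta\|^2\ge C'\log n$. By Theorem 2, no invariant test on two adjacent segments has nontrivial asymptotic power when $N\|\delta\|^2=o(\sqrt p)$.

### 4.3. Two close changes in orthogonal directions

Let $K=2$, $n_1=n_3$ and $n_2=N\le n/3$, with $\delta_1\perp\delta_2$ of equal norm. Since $S\succeq(n_1/2)(\delta_1+\delta_2)(\delta_1+\delta_2)^\top$,

$$d_k^2\ge\frac{n_1\|\delta_1\|^4}{2(n_1\|\delta_1\|^2+p)}.$$

The two changes are separated once $N\|\delta_1\|^2\ge C\{L(pN/n)^{1/2}+L^2\}$. Up to logarithms, the dimension term is smaller than in (2) by the factor $(N/n)^{1/2}$.

## 5. Concluding Remarks

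In the regimes studied here, the optimal accuracy of one change-point depends on the whole sequence of means, and a single estimator attains it. The analysis assumes Gaussian errors with known covariance, which is more restrictive than the error model of [22]. The necessary and sufficient detection conditions differ by the factor $\Lambda$. For $K\asymp p$ and signals of full rank, the bound for $\lambda_k\|\delta_k\|^2\asymp p$ is established only under (C4). Deterministic signals in that range, and unknown error covariance, remain to be treated.

## Appendix A. Proofs of Theorems

Below, $C$ denotes an absolute constant, $\|\cdot\|$ the Euclidean or operator norm, and $Z$ a matrix with independent standard Gaussian entries.

Let $\mathcal F$ be the $K$-dimensional space of zero-sum vectors in $\mathbb R^n$ that are constant on the true segments. Let $\Pi=P_{\mathcal F}$, so that $\Theta=M\Pi$ is $M$ with its rows centered. Let $u_k\in\mathcal F$ be the unit vector equal to $-\sqrt{\lambda_k}/n_k$ on segment $k$, to $\sqrt{\lambda_k}/n_{k+1}$ on segment $k+1$, and to zero elsewhere. Then

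$$S=\Theta\Theta^\top,\qquad\Theta u_k=\sqrt{\lambda_k}\,\delta_k.$$

For a matrix $A$ with $p$ rows, put

$$d^2(\delta,A)=\|\delta\|^2-p\,\delta^\top(AA^\top+pI)^{-1}\delta,\qquad\beta=A^\top(AA^\top+pI)^{-1}\delta.$$

Then $d_k=d(\delta_k,\Theta)$ and

$$\delta^\top A\beta=\|A\beta\|^2+p\|\beta\|^2=d^2(\delta,A).\tag{A.1}$$

The function $d^2(\delta,A)$ increases with $AA^\top$ in the positive semidefinite order. By diagonalization and the resolvent identity, for $0\le s\le1$,

$$d^2(\delta,\sqrt sA)\ge s\,d^2(\delta,A),\qquad|d^2(\delta,A)-d^2(\delta,A')|\le\frac{\|\delta\|^2}p\|AA^\top-A'A'^\top\|.\tag{A.2}$$

The first lemma shows that an estimated subspace retains the effective jump.

**Lemma A.1.** *Let $Y=A+Z$ be $p\times N$, with $p/L\to\infty$. Consider at most $n$ fixed vectors $\delta$ for which $L\|\delta\|^2/\{p\,d^2(\delta,A)\}\to0$ uniformly. Then $\|P_V\delta\|\ge\{1-o_p(1)\}d(\delta,A)$, uniformly over these vectors, in each of the following cases.*

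(i) *$V$ is the column space of $Y$.*

(ii) *$A$ has rank $r$ and its range contains the vectors $\delta$, the smallest nonzero eigenvalue $\gamma_A$ of $AA^\top$ satisfies $\gamma_A/\sqrt{Np}\to\infty$, and $V$ is the leading $r$-dimensional left singular subspace of $Y$.*

**Proof.** (i) Write $d=d(\delta,A)$. We have $Y\beta=A\beta+\|\beta\|z$ with $z\sim N_p(0,I)$, and $\|\beta\|\le d/\sqrt p$ by (A.1). Gaussian and chi-squared tail bounds give, with probability $1-O(n^{-2})$,

$$\delta^\top Y\beta\ge d^2-Cd\|\delta\|\sqrt{L/p},\qquad\|Y\beta\|^2\le d^2\{1+C\sqrt{L/p}\}.\tag{A.3}$$

Now use $\|P_V\delta\|\ge\delta^\top Y\beta/\|Y\beta\|$ and a union bound.

(ii) Cai and Zhang [4, Theorem 3] bound the expected squared sine of the largest angle between the leading rank-$r$ singular subspaces of $A$ and $Y$. The bound is $Cp(\gamma_A+N)/\gamma_A^2$ for the left subspaces and $CN(\gamma_A+p)/\gamma_A^2$ for the right ones. If $N\ge p$, the first bound vanishes, so $\|P_V\delta\|\ge\{1-o_p(1)\}\|\delta\|$.

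If $N<p$, the second bound vanishes. Since $\beta$ lies in the row space of $A$, there is then a vector $\beta'$ such that $A\beta'=0$, $\|\beta'\|=o_p(1)\|\beta\|$ uniformly, and $\beta+\beta'$ lies in the leading right singular subspace of $Y$. Thus $Y\beta+Z\beta'\in V$. As $\|Z\|=O_p(\sqrt p)$, we have $\|Z\beta'\|=o_p(d)$. With probability tending to one, $\|Z^\top\delta\|\le C\|\delta\|\sqrt{N+L}$ for all the vectors $\delta$. Hence

$$|\delta^\top Z\beta'|\le o_p(d)\,\|\delta\|\sqrt{(N+L)/p}=o_p(d^2),$$

because eventually $d^2\ge\|\delta\|^2\gamma_A/(\gamma_A+p)\ge\|\delta\|^2N/(2p)$. Combine these bounds with (A.3). □

**Proof of Theorem 1.** A chi-squared variable with $D$ degrees of freedom and noncentrality $\vartheta$ exceeds $D+\vartheta+2\sqrt{(D+2\vartheta)x}+2x$ with probability at most $e^{-x}$. It falls below $D+\vartheta-2\sqrt{(D+2\vartheta)x}$ with probability at most $e^{-x}$ [3, Lemma 8.1]. It therefore exceeds $\chi(D)$ with probability at most $n^{-6}$ if $\vartheta=0$, and with probability at least $1-n^{-6}$ if

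$$\vartheta\ge C(\sqrt{DL}+L).\tag{A.4}$$

There are at most $n^2$ subspaces and $n^2$ intervals, and $\mathcal V$ is independent of $X^{(3)}$. So, with probability tending to one, every significant interval contains a change-point.

Put $q_k=\lceil\rho_k\rceil$, which is at most $\min(n_k,n_{k+1})$. We show that the intervals given by $(\tau_k,q_k)$ are all significant with probability tending to one. The noncentrality for a subspace $V$ is $\alpha q_k\|P_V\delta_k\|^2/2$.

Let $c_0\in(0,1)$ be a small constant, chosen before $C_0$. If $\|\delta_k\|^2\ge c_0\alpha d_k^2\sqrt{pL}/\Lambda$, the noncentrality for $V=\mathbb R^p$ is at least $c_0C_0\sqrt{pL}/2$, and (A.4) holds for large $C_0$. For the remaining indices,

$$\|\delta_k\|^2<c_0\alpha d_k^2\sqrt{pL}/\Lambda,\qquad\rho_k=C_0\Lambda/(\alpha^2d_k^2).\tag{A.5}$$

In particular, $L\|\delta_k\|^2/p=o(\alpha d_k^2)$ uniformly.

Suppose first that $\Lambda=KL^2$. At most $KJ$ Haar vectors have $Mh\ne0$. With probability tending to one, $H_*$ contains only such vectors, and contains all those with $\alpha\|Mh\|^2\ge C\sqrt{pL}$. Since $S=\sum_h(Mh)(Mh)^\top$, the matrix $A=\sqrt\alpha MH_*$ then satisfies $\|\alpha S-AA^\top\|\le CKL\sqrt{pL}$. By (A.2) and (A.5),

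$$d^2(\delta_k,A)\ge(1-Cc_0)\alpha d_k^2\ge\alpha d_k^2/2.$$

Apply Lemma A.1(i) conditionally on $X^{(1)}$.

Suppose next that (C2) holds and $\Lambda=r+L$. Take $j=\min\{J,\lceil\log_2(4\bar K)\rceil\}$ and $A=\sqrt\alpha MH_j$, which has at most $8\bar K$ columns. The cells of depth $j$ that lie inside a true segment cover at least half of that segment. Hence, for every $v\in\mathbb R^p$,

$$\alpha v^\top Sv\ge v^\top AA^\top v\ge\alpha\min_y\sum_l\frac{n_l}2(v^\top\mu_l-y)^2=\frac\alpha2v^\top Sv.$$

Again $d^2(\delta_k,A)\ge\alpha d_k^2/2$, and Lemma A.1(ii) applies.

In both cases, with probability tending to one, some $V\in\mathcal V$ has $\dim V\le C\Lambda$ and $\|P_V\delta_k\|^2\ge\alpha d_k^2/4$ for all the indices in (A.5). The noncentrality is then at least $C_0\Lambda/8$, and (A.4) holds.

Finally, the selected intervals are disjoint and each contains a change-point, so $\hat K\le K$. The interval given by $(\tau_k,q_k)$ meets a selected interval with $q\le q_k$. The latter lies within distance $3(q_k-1)<\lambda_k$ of $\tau_k$, so it contains $\tau_k$ and no other change-point. Thus $\hat K=K$ and $|\tilde\tau_k-\tau_k|\le q_k-1<\rho_k$. □

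The lower bounds use a randomly rotated signal. Let $O$ be Haar distributed on the orthogonal group and independent of everything else. For $s\ge1$ put

$$Y_s=O\Theta+s^{-1/2}Z\Pi,\qquad\hat\delta_s=E(O\delta_k\mid Y_s).$$

An invariant procedure has the same law under $M$ as under $O\Theta$. We shall verify, with $d=d_k$ or $d=d_k^*$, that

$$E(\|\hat\delta_s\|/d-1)^2\to0\quad\text{for every sequence }s\ge1\text{ with }s\to1.\tag{A.6}$$

**Lemma A.2.** *Let $B=\Xi+Z$, where $\Xi$ is square integrable and $Z$ is independent of $(\Xi,Y)$. For any square-integrable function $\Xi_0$ of $Y$,*

$$E\,\mathrm{KL}\{\mathcal L(B\mid Y)\,\|\,N(\Xi_0,I)\}\le\tfrac12E\|E(\Xi\mid Y,B)-\Xi_0\|_F^2.$$

**Proof.** The Gaussian logarithmic Sobolev inequality [8] bounds the divergence by half the mean squared gradient of the log density ratio. Differentiating the mixture density shows that this gradient is $E(\Xi\mid Y,B)-\Xi_0$. □

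**Lemma A.3.** *Let $\Theta$ be deterministic. If $r\le p/2-1$, then $E\|\hat\delta_1\|^2\le2d_k^2$. For any $r$, if $p\to\infty$ and $\lambda_kd_k^2/r\to\infty$, then (A.6) holds with $d=d_k$.*

**Proof.** First let $\theta$ be uniform on the sphere of squared radius $\gamma_0$ in $\mathbb R^D$, with $D\ge3$, and observe $y=\theta+z$. The posterior mean is $\hat\theta=g(\|y\|)y$ with $g\ge0$. Its Jacobian equals the posterior covariance, which therefore has the eigenvalue $g$ with multiplicity at least $D-1$. With $w=\|\hat\theta\|^2$, the trace of that covariance is $\gamma_0-w$, so

$$\gamma_0-w\ge(D-1)\sqrt w/\|y\|.$$

The function $f(w)=w/(\gamma_0-w)^2$ is increasing and convex on $[0,\gamma_0)$. Therefore

$$f(Ew)\le\frac{\gamma_0+D}{(D-1)^2}\le\frac{\gamma_0+D-2}{(D-2)^2}=f\Big(\frac{\gamma_0^2}{\gamma_0+D-2}\Big),$$

and $E\|\hat\theta\|^2\le\gamma_0^2/(\gamma_0+D-2)$.

Now let $\gamma_1,\dots,\gamma_r$ be the nonzero eigenvalues of $S$ and $f_i$ the corresponding right singular vectors of $\Theta$. Put $\theta_i=O\Theta f_i$ and $c_i=f_i^\top u_k$. Then

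$$\sqrt{\lambda_k}\,O\delta_k=\sum_ic_i\theta_i,\qquad\sum_ic_i^2\le1,\qquad\lambda_kd_k^2=\sum_i\frac{c_i^2\gamma_i^2}{\gamma_i+p}.$$

Changing the signs of $\theta_i$ and $Y_1f_i$ preserves the joint law. Hence the posterior means of different $\theta_i$ are orthogonal in $L^2$. Revealing the other $\theta_j$ can only increase $E\|E(\theta_i\mid Y_1)\|^2$, and it leaves $\theta_i$ uniform on a sphere in dimension $p-r+1$. With $p'=\max(p-r-1,0)$, we obtain

$$\lambda_kE\|\hat\delta_1\|^2\le\sum_i\frac{c_i^2\gamma_i^2}{\gamma_i+p'}.$$

When $p'=0$ this bound is immediate. If $r\le p/2-1$, then $p'\ge p/2$ and the first claim follows.

In general the right-hand side is at most $\lambda_kd_k^2+r+1$. Rescaling gives $\lambda_kE\|\hat\delta_s\|^2\le s(\lambda_kd_k^2+r+1)$. Take $\beta$ from (A.1) with $A=\Theta$ and $\delta=\delta_k$. Then $E(\hat\delta_s^\top Y_s\beta)=d_k^2$ and $d_k^2/s\le E\|Y_s\beta\|^2\le d_k^2$. Consequently $E\|\hat\delta_s-Y_s\beta\|^2=o(d_k^2)$. The conditional law of $\|Y_s\beta\|$ does not depend on $O$, and its variance is at most $\|\beta\|^2\le d_k^2/p$ by the Gaussian Poincaré inequality. This proves (A.6). □

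**Proof of Theorem 2.** We have $M^{(k)}=M(I-u_ku_k^\top)$. After centering and random rotation, $Y=X(I-u_ku_k^\top)$ has the same law under both hypotheses. The remaining observation $B=Xu_k$ is independent noise under $M^{(k)}$, and is $\sqrt{\lambda_k}\,O\delta_k$ plus independent noise under $M$. By Lemma A.2 with $\Xi_0=0$, and Lemma A.3, the divergence is at most $\lambda_kd_k^2$. The Bretagnolle–Huber and Pinsker inequalities give the two bounds. □

Under (C4), express $\Theta$ and $Y=\Theta+Z\Pi$ in an orthonormal basis of $\mathcal F$. They become $p\times K$ matrices with independent $N(0,\Omega)$ and $N(0,T)$ columns, respectively. Put $W=YY^\top/K$. With probability tending to one, $\|W\|$ and $\|\Theta\|^2/K$ are bounded by a constant, and the spectral distribution of $W$ converges to $\nu$. The theorem of Ledoit and Péché [11] on the inverse covariance matrix gives, for every continuous $g$ with $g(0)=0$,

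$$p^{-1}\mathrm{tr}\{T^{-1}g(W)\}\to\int_{x>0}g\psi\,d\nu\quad\text{in probability}.\tag{A.7}$$

In particular, $0\le\psi\le1$ almost everywhere with respect to $\nu$ on $(0,\infty)$.

**Lemma A.4.** *Suppose that (C4) holds and $p\to\infty$.*

(i) *For a polynomial $g$, the vector $z_g=g(W)Yu_k$ satisfies, in probability,*

$$p^{-1}z_g^\top\Theta u_k\to\int xg(1-\psi)\,d\nu,\qquad p^{-1}\|z_g\|^2\to\int xg^2\,d\nu.$$

(ii) *Property (A.6) holds with $d=d_k^*$.*

**Proof.** (i) The law of $(\Theta,Y)$ is invariant under right multiplication by an orthogonal matrix. We may therefore replace $u_k$ by an independent uniform unit vector $u$. For such a vector,

$$u^\top Ru=K^{-1}\mathrm{tr}R+O_p(\|R\|/\sqrt K).\tag{A.8}$$

The two matrices $R$ in question have norm $O_p(p)$. Moreover, $\Theta-(I-T^{-1})Y$ is independent of $Y$ and has independent centered Gaussian columns with covariance at most $I$. Hence

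$$K^{-1}\mathrm{tr}\{\Theta^\top g(W)Y\}=\mathrm{tr}\{(I-T^{-1})g(W)W\}+O_p(1).$$

Both limits now follow from (A.7) and the convergence of the spectrum of $W$.

(ii) Replacing $\Omega$ by $s\Omega$ does not change $G$ when $s\to1$, so it is enough to treat $s=1$. In this part $\Theta$, $Y$, $W$ and $T$ denote the randomly rotated versions. The posterior mean of $\Theta$ is $\hat\Theta=\nabla\Phi(Y)$, where

$$\Phi(y)=\log E\exp\{\mathrm{tr}(\Theta^\top y)-\|\Theta\|_F^2/2\}.$$

The function $\Phi$ is convex and orthogonally invariant on both sides. Invariance under sign changes shows that its gradient at a diagonal matrix is diagonal. Thus, if $Y=\sum_i\sqrt{Kx_i}\,e_if_i^\top$ is the singular value decomposition, then $\hat\Theta=\sum_i\sqrt K\xi_i\,e_if_i^\top$.

Monotonicity of the gradient, applied to two diagonal matrices that differ by a transposition, gives $(x_i-x_j)(\xi_i-\xi_j)\ge0$. Since $E(\Theta\mid Y,O)=(I-T^{-1})Y$,

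$$\xi_i=\sqrt{x_i}\,\{1-E(e_i^\top T^{-1}e_i\mid Y)\}.$$

The nonzero $x_i$ are almost surely distinct. So $\xi_i=\varphi_n(x_i)$ for a random nondecreasing function with $0\le\varphi_n(x)\le\sqrt x$.

Let $\nu_n$ be the spectral distribution of $W$. For bounded $g$, the convergence in (A.7) holds in $L^1$, so it is preserved by conditioning on $Y$. Hence, for continuous $g$ with compact support,

$$\int g\varphi_n\,d\nu_n\to\int g\sqrt x\,(1-\psi)\,d\nu\quad\text{in probability}.$$

Any subsequence has a further subsequence along which, almost surely, this holds for a countable dense set of $g$, $\nu_n\to\nu$, and $\|W\|$ is bounded. Fix such an outcome. By Helly's theorem we may extract a limit $\varphi$ of $\varphi_n$. It is continuous at zero and has countably many discontinuities, which carry no $\nu$-mass. Therefore $\int g\varphi_n\,d\nu_n\to\int g\varphi\,d\nu$ and $\int\varphi_n^2\,d\nu_n\to\int\varphi^2d\nu$. The first limit identifies $\varphi=\sqrt x(1-\psi)$ almost everywhere. It follows that $p^{-1}\sum_i\xi_i^2\to\kappa$ in probability.

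By right invariance and (A.8),

$$\lambda_k\|\hat\delta_1\|^2=\|\hat\Theta u_k\|^2=p\kappa+o_p(p).$$

Finally, $E\|\hat\Theta u_k\|^4\le E\|\Theta u_k\|^4=O(p^2)$, which gives the uniform integrability needed for (A.6). □

The next lemma reduces the location problem to a univariate one.

**Lemma A.5.** *If (A.6) holds, $d\to0$ and $\lambda_kd^2\to\infty$, then every invariant estimator satisfies (5) with $d$ in place of $d_k$.*

**Proof.** Fix $a$. Let $v_t\in\mathbb R^n$ have entries $1(i\ge\tau_k+t)-1(i\ge\tau_k)$, and write $\delta=O\delta_k$. By invariance we may take the data to be $X=O\Theta+\delta v_t^\top+Z$. All bounds below are uniform in $|t|\le a/d^2$.

Put $\eta=(\lambda_kd^2)^{-1/2}$, $s=(1-\eta)^{-1}$, $R=I-\Pi+\sqrt\eta\,\Pi$ and $\tilde v=R^{-1}v_t$. Let $B=\delta\tilde v^\top+Z'$, with $Z'$ independent noise. Since $(1-\eta)\Pi+R^2=I$, the matrix $Y_s+BR$ has the law of $X$. Since $\|\Pi v_t\|^2\le t^2/\lambda_k$,

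$$d^2\|v_t\|^2\le a,\qquad d^2\|\tilde v-v_t\|^2\le\frac{d^2t^2}{\eta\lambda_k}\le a^2\eta.\tag{A.9}$$

Observing $B$ amounts to observing $O\Theta u_k$ in Gaussian noise with precision $\|\tilde v\|^2/\lambda_k=O(\eta^2)$, which is eventually at most $\eta$. Precisions of independent Gaussian observations add, so $(Y_s,B)$ is less informative than $Y_{s+\eta}$. By (A.6),

$$E\|E(\delta\mid Y_s,B)-\hat\delta_s\|^2\le E\|\hat\delta_{s+\eta}\|^2-E\|\hat\delta_s\|^2=o(d^2).$$

By Lemma A.2 and Pinsker's inequality, replacing $B$ with $\hat\delta_s\tilde v^\top+Z'$ changes the law of $(Y_s,B)$ by $o(1)$ in total variation. By (A.6) and (A.9), the same is true of a further replacement with $d\,ev_t^\top+Z'$, where $e$ is a unit vector in the direction of $\hat\delta_s$.

The last pair can be simulated, without knowing $t$, from a univariate sequence $y\sim N_n(dv_t,I)$. Indeed, draw $Y_s$ from its marginal law and set $B=ey^\top+(I-ee^\top)Z'$. As the loss is bounded, the maximal risk in (5) is at least the Bayes risk based on $y$, for $t$ uniform on $|t|\le a/d^2$, up to $o(1)$.

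In the univariate problem, center the posterior at the true $t$ and rescale by $d^2$. It then has weights proportional to $\exp\{\mathbb B(v)-|v|/2\}$ on a grid of mesh $d^2$. For all but a fraction $O(a^{-1/2})$ of the values of $t$, the grid covers $[-\sqrt a,\sqrt a]$. Along any sequence of such grids with $d\to0$ and $a\to\infty$, the posterior converges weakly to $\pi$ almost surely. The lower limit of its minimal truncated quadratic risk is therefore at least the variance of $\pi$. Fatou's lemma and (4) finish the proof. □

**Proof of Theorems 3 and 4.** Write $d=d_k$ for Theorem 3 and $d=d_k^*$ for Theorem 4. The lower bounds follow from Lemmas A.3–A.5. We prove the assertions about $\hat\tau_k$ in six steps.

*Step 1: the preliminary estimates.* Under (C3), $\max_l\rho_l/\lambda_l=o(\alpha)$. Under (C4), $\Theta u_l\sim N(0,\Omega)$, so Gaussian concentration gives $\min_l\lambda_l\|\delta_l\|^2\ge(g_1-1)p/2$ with probability tending to one. On this event, $\max_l\rho_l/\lambda_l=O(\alpha^{-1}\sqrt{L/p})=o(\alpha)$.

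By Theorem 1, applied conditionally on the levels under (C4), there is a deterministic sequence $\eta_n\to0$ such that

$$\mathcal G=\{\hat K=K;\ |\tilde\tau_l-\tau_l|\le\eta_n\alpha\lambda_l\text{ for all }l\}$$

has probability tending to one. We work on $\mathcal G$. The preliminary estimates are independent of the noise in $X^{(0)}$.

Since $\alpha\lambda_kd^2\to\infty$ and $d\to0$, we have $b\sim\alpha\lambda_k$ and $|\tilde\tau_k-\tau_k|=o(b)$. Thus $B_{-2},B_{-1}$ lie in segment $k$, and $B_1,B_2$ lie in segment $k+1$. Also $bd^2/\Lambda\to\infty$ under (C3), and $bd^2/L\to\infty$ in both settings.

*Step 2: the estimated segmentation.* Let $f\in\mathcal F$ take the value $f_l$ on segment $l$. Let $\tilde f$ take that value on the $l$th estimated segment outside the window, and vanish on the window. Using $\lambda_l(f_{l+1}-f_l)^2\le n_lf_l^2+n_{l+1}f_{l+1}^2$, we get

$$\|f-\tilde f\|^2\le\sum_l|\tilde\tau_l-\tau_l|(f_{l+1}-f_l)^2+4b(f_k^2+f_{k+1}^2)\le C\alpha\|f\|^2.$$

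Because $f$ has sum zero, centering $\tilde f$ outside the window moves it by at most $2\|f-\tilde f\|$. The projections $\Pi$ and $\tilde\Pi$ both have rank $K$, so $\|\tilde\Pi-\Pi\|\le C\sqrt\alpha$. Also $\|\tilde u-u_k\|\to0$, since the two segments involved are altered by vanishing fractions of their lengths.

*Step 3: a good subspace.* We claim that for each fixed $\eta>0$, with probability tending to one, some $V\in\mathcal V_k$ satisfies

$$\|P_V\delta_k\|\ge(1-\eta)d,\qquad\dim V=o(bd^2).\tag{A.10}$$

Under (C3), write $\tilde Y$ as a $p\times K$ matrix $A+Z$, conditionally on the preliminary estimates. Step 2 gives $\{1-o(1)\}S\preceq AA^\top\preceq S$, so $d(\delta_k,A)\sim d_k$. By (6) and $\ell_k\le d_k\le\|\delta_k\|$,

$$\frac{L\|\delta_k\|^2}{p\,d_k^2}\le\frac Lp+\frac L{\lambda_kd_k^2}\to0.$$

Lemma A.1 gives (A.10). We use part (i), with $\dim V\le K$, when $\Lambda=KL^2$, and part (ii), with $\dim V=r$, when $\Lambda=r+L$.

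Under (C4), let $Z$ be the noise in $X^{(0)}$ and put $Y=\Theta+Z\Pi$. The matrix $\tilde\Pi-\Pi$ is independent of $Z$ and has rank at most $2K$. Step 2 therefore gives $\|\tilde Y-Y\|=o_p(\sqrt p)$. For a fixed polynomial $g$, it follows that

$$g(\tilde Y\tilde Y^\top/K)\tilde Y\tilde u=z_g+o_p(\sqrt p).$$

The left-hand side lies in a Krylov space $V$ of bounded dimension. By Lemma A.4(i),

$$\frac{\lambda_k\|P_V\delta_k\|^2}p\ge\frac{\{\int xg(1-\psi)\,d\nu\}^2}{\int xg^2\,d\nu}-o_p(1).$$

Polynomials are dense in $L^2(x\,d\nu)$, so the ratio can be made arbitrarily close to $\kappa$. This proves (A.10).

*Step 4: the selected direction.* Write $U=\omega\delta_k+z$, where $\omega^2=(1-3\alpha)b/2$ and $z\sim N_p(0,I)$ is independent of $\mathcal V_k$. With probability tending to one, $\|P_Vz\|\le\sqrt{\dim V}+2\sqrt L$ for all $V\in\mathcal V_k$. The definition of $\hat V$ then gives, for every $V\in\mathcal V_k$,

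$$\omega\hat w^\top\delta_k\ge\|P_{\hat V}U\|-\sqrt{\dim\hat V}-2\sqrt L\ge\omega\|P_V\delta_k\|-2\sqrt{\dim V}-4\sqrt L.$$

By (A.10), $\hat w^\top\delta_k\ge\{1-o_p(1)\}d$. Moreover, $\hat d_k$ equals $\sqrt{1-3\alpha}\,\hat w^\top\delta_k$ plus a conditionally centered Gaussian error of variance $2/b=o(d^2)$. Hence $\hat d_k\ge\{1-o_p(1)\}d$.

For the reverse inequality, pass to the randomly rotated signal, which does not change the joint law of $\hat d_k$ and the preliminary estimates. The event $F=\mathcal G\cap\{\hat d_k>(1+\eta)d\}$ and the vector $\hat w$ are functions of the data and the auxiliary noise. Conditioning on these and using (A.6),

$$(1+\eta)d\Pr(F)\le E(\hat d_k1_F)\le E(\|\hat\delta_1\|1_F)+o(d)=d\Pr(F)+o(d).$$

So $\Pr(F)\to0$. Therefore $\hat d_k/d$ and $\hat w^\top\delta_k/d$ both tend to one in probability.

*Step 5: the limit law.* Condition on everything except the noise of $X^{(0)}$ in $B_0$. Then $Q(\tau_k+t)-Q(\tau_k)$ is a two-sided Gaussian random walk with step variance $\hat d_k^2$. The averages $\hat w^\top\bar X_{\pm1}$ estimate the two projected levels with error $O_p(b^{-1/2})=o_p(d)$. Hence the two drifts are $-\{1/2+o_p(1)\}\hat d_k^2$.

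In the variable $v=\hat d_k^2t$, the walk has the law of $\mathbb B(v)-\{1/2+o_p(1)\}|v|$, with a separate coefficient on each side. The mesh of the grid tends to zero and its range expands to $\mathbb R$. Since $\mathbb B(v)=o(|v|)$ almost surely as $|v|\to\infty$, dominated convergence applies to the two Riemann sums that define $\hat d_k^2(\hat\tau_k-\tau_k)$. Their ratio converges in law to $\mathcal Z$.

*Step 6: equality in (5).* Consider any sequence of shifts with $|t|\le a/d^2$. Each $n_l$ is multiplied by $1+o(1)$. Under (C3), the identity $v^\top Sv=\min_y\sum_ln_l(v^\top\mu_l-y)^2$ shows that the same holds for $\gamma$ and, uniformly, for all the $d_l$. The shifted signals thus satisfy the same conditions. Under (C4), the law of the levels is within total variation distance $O(\sqrt p\,|t|/\lambda_k)=o(1)$ of the law that (C4) prescribes for the shifted segments.

Step 5 therefore applies along every such sequence. The maximal risk in (5) converges to $E\min(\mathcal Z^2,a)$, which increases to $16\zeta(3)$ as $a\to\infty$. □
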